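# The Price of Misclassification: Sharp Limits to Oracle Inference With Latent Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

González-Casasús (2026) shows that least squares with estimated group memberships has a first-order bias once the misclassification rate $p$ reaches order $n^{-1/2}$. I determine how much of this distortion is unavoidable without proxies or validation data. The numbers of groups and periods are fixed, and regressor distributions overlap across groups. Errors are independent of the regressors within groups and have unknown, group-specific laws with unbounded support. With log-concave errors and $p\to0$, a trimmed grouped fixed-effects estimator converges at the rate $n^{-1/2}+p^2$. With two groups this rate is minimax, and oracle inference is possible if and only if $p=o(n^{-1/4})$. Without log-concavity the rate is $n^{-1/2}+p$. Two further results concern two-group cross-sections with one regressor whose mean differs across groups. For nearly Gaussian log-concave errors, the oracle threshold is $n^{-1/8+o(1)}$. For a binary regressor, Gaussian errors and $p=n^{-a+o(1)}$ with $0<a<1/8$, the shortest confidence interval that is valid for all log-concave errors has length $n^{12a-4\sqrt{a(1+8a)}+o(1)}$.

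JEL Classification: C13, C14, C23, C38.

Key words: Grouped Fixed-Effects, Misclassification, Minimax Lower Bounds, Log-Concavity, Honest Inference.

## 1 Introduction

Models with latent groups are usually estimated by assigning each unit to a group and running a regression on the assigned labels. González-Casasús (2026) analyzes this practice when the misclassification rate $p$ is of order $n^{-1/2}$. He finds a slope bias that is linear in the misclassification probabilities. Under a light-tail condition, the grouped fixed-effects (GFE) estimator of Bonhomme and Manresa (2015) incurs half the bias of an equally accurate classifier based on external proxies. His remedies are to widen confidence intervals using a bound on $p$, or to cancel the bias using a second classifier or validation data.

These results concern a particular family of estimators. They leave open whether a cost linear in $p$ belongs to the estimator or to the problem. I answer this question, keeping the misclassification rate as the measure of difficulty. I also keep the condition under which he treats residual-based classifiers, namely that errors and regressors are independent within groups.

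My first finding is that, with log-concave errors, the unavoidable cost is quadratic in $p$. A unit is misclassified when its error covers half the distance to another group. It reaches the core of that group only when its error covers nearly the whole distance. Under log-concavity the second event has probability $O(p^2)$, so an estimator that uses only the cores has error $O_p(n^{-1/2}+p^2)$.

The main contribution is the converse. I construct two log-concave models, each with two groups, that generate exactly the same data and whose slopes differ by a multiple of $p^2$. The construction reshapes the tail of each group where it runs under the core of the other, so as to mimic a change in the slope. Without log-concavity the same device gives a difference of order $p$. Thus $n^{-1/2}$ is the right boundary for oracle inference when the shape of the errors is unrestricted, and $n^{-1/4}$ is the right boundary under log-concavity.

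My second finding concerns Gaussian errors in a two-group cross-section with one regressor. There the oracle distribution survives until $p$ reaches $n^{-1/8}$. If the regressor mean differs across groups, it survives no further, even when the error densities are known to be log-concave and within a factor $1+o(1)$ of the normal. For a binary regressor I also find the exact exponent of the shortest valid confidence interval at every polynomial misclassification rate. A single interval attains the whole curve without being given a bound on $p$.

The closest work is González-Casasús (2026), whose local asymptotics are related to those of Battaglia, Christensen, Hansen and Sacher (2024). Dzemski and Okui (2021) and Nishi and Okui (2026) work in regimes where misclassified units are too few to bias group-level estimates to first order. Langevin (2026) studies bias reduction in parametric mixtures. The results here cover rates of misclassification polynomially larger than $n^{-1/2}$, leave the error laws nonparametric, and bound all estimators.

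Several of the tools are borrowed. The estimator is a redescending M-estimator, close in spirit to Hennig (2003) and García-Escudero, Gordaliza, Mayo-Iscar and San Martín (2010), and I claim no novelty for trimming itself. Writing mixture components as linear combinations of conditional distributions follows Henry, Kitamura and Salanié (2014). Jochmans, Henry and Salanié (2017) use tails to identify such mixtures. In their model the covariate does not shift the components, and their distribution theory excludes Gaussian location mixtures. Boedihardjo and Xie (2026) study when two log-concave components can be separated, without covariates. The interval in Section 4.2 uses the neighborhood method of Donoho (1988), and its length is bounded below by a two-point argument as in Low (1997). To my knowledge, the rate $p^2$, the thresholds $n^{-1/4}$ and $n^{-1/8}$, and the length exponent are new.

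Section 2 introduces the model and the estimator. Section 3 gives the minimax rates. Section 4 treats Gaussian and other light-tailed designs, and Section 5 concludes. Proofs are in the Appendix.

## 2 Grouped Model and Trimmed Estimator

Consider
$$y_i=\alpha_{g_i}+x_i'\beta+\epsilon_i,\qquad i\in[n],$$
where $y_i\in\mathbb R^T$, $x_i$ is a $K\times T$ matrix, $g_i\in[G]$ is latent, and $\alpha_1,\dots,\alpha_G$ are distinct. The triples $(x_i,g_i,\epsilon_i)$ are i.i.d., and only $(y_i,x_i)$ is observed. The integers $G\ge2$, $T$ and $K$ are fixed and known. A cross-section has $T=1$.

Fix a constant $M$ and a nonincreasing function $\underline S:[0,\infty)\to(0,1)$.

**Assumption 1**

*(a) $\epsilon_i\perp x_i\mid g_i$, $\mathbb E[\epsilon_i\mid g_i]=0$ and $\mathbb E[\|x_i\|^6+\|\epsilon_i\|^6]\le M$.*

*(b) There is a probability measure $\nu$ such that $\mathbb P(x_i\in\cdot\,,g_i=g)\ge\nu(\cdot)/M$ for every $g$, and $\sum_t\mathrm{Var}_\nu(x_{it})\succeq \mathrm I_K/M$.*

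*(c) $\mathbb P(v'\epsilon_i\ge t\mid g_i=g)\ge\underline S(t)$ for every $g$, unit vector $v$ and $t\ge0$.*

**Assumption 2** *In each group, $\epsilon_i$ has a log-concave density.*

Assumption 1(b) asks that the regressor distributions overlap. Assumption 1(c) is a uniform version of unbounded support. Errors may be skewed and serially dependent, and their laws may differ across groups. Assumption 2 covers Gaussian, logistic and Laplace errors.

Let $\Delta_{gh}=\|\alpha_h-\alpha_g\|$, $\Delta=\min_{g\ne h}\Delta_{gh}$, and
$$S_{gh}(t)=\mathbb P\big((\alpha_h-\alpha_g)'\epsilon_i/\Delta_{gh}\ge t\mid g_i=g\big).$$
The *misclassification rate* is
$$p=\max_{g\ne h}S_{gh}(\Delta_{gh}/2).$$
It is the largest pairwise error probability of the GFE rule at the true parameters. Since $p\ge\underline S(\Delta/2)$, a vanishing rate requires $\Delta\to\infty$. I therefore let the model drift with $n$. This is the growing signal-to-noise foundation for local misclassification mentioned in González-Casasús (2026, footnote 3).

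Write $\psi=(\alpha',\beta')'$. Define the matrix $Z_{ig}$ by $Z_{ig}'\psi=\alpha_g+x_i'\beta$, and let $Z_i=Z_{ig_i}$. The oracle estimator $\hat\beta_{or}$ is the slope from least squares of $y_i$ on $Z_i$. Its asymptotic variance is the slope block of
$$V=\mathbb E[Z_iZ_i']^{-1}\mathbb E[Z_i\epsilon_i\epsilon_i'Z_i']\mathbb E[Z_iZ_i']^{-1}.$$

For a radius $r$, set $\chi(u)=\min\{1,(2-\|u\|)_+\}$ and
$$w_{ig}(\vartheta)=\chi\Big(\frac{y_i-Z_{ig}'\vartheta}{r}\Big),\qquad 
\mathcal T(\vartheta)=\Big(\sum_{i,g}w_{ig}(\vartheta)Z_{ig}Z_{ig}'\Big)^{-1}\sum_{i,g}w_{ig}(\vartheta)Z_{ig}y_i,$$
with $\mathcal T(\vartheta)=\vartheta$ if the inverse does not exist. Start from the GFE estimator $\tilde\psi$, which minimizes $\sum_i\min_g\|y_i-Z_{ig}'\vartheta\|^2$, and apply $\mathcal T$ a total of $\lceil\log_2n\rceil$ times. Call the result $\hat\psi_r=(\hat\alpha_r',\hat\beta_r')'$. Each step is a weighted regression that ignores units far from every group.

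The variance estimator is $\hat V=\hat H^{-1}(n^{-1}\sum_i\hat s_i\hat s_i')\hat H^{-1}$, where
$$\hat H=\frac1n\sum_{i,g}w_{ig}(\hat\psi_r)Z_{ig}Z_{ig}',\qquad \hat s_i=\sum_gw_{ig}(\hat\psi_r)Z_{ig}(y_i-Z_{ig}'\hat\psi_r).$$

**Theorem 1** *There is $r_0\ge2$, depending only on $(M,G,T,K)$, such that along any sequence of models satisfying Assumptions 1(a)-(b), and any deterministic radii with $r_0\le r\le\Delta/5$,*
$$\hat\beta_r-\hat\beta_{or}=O_p\Big(r\,\tau(r)+\frac1{r\sqrt n}\Big),\qquad \tau(r)=\max_{g\ne h}S_{gh}(\Delta_{gh}-2r-1).$$
*If also $r\to\infty$, then $\hat V-V\xrightarrow{p}0$.*

The tail is evaluated near the full gap $\Delta_{gh}$, whereas $p$ evaluates it at half the gap. We always have $\tau(r)\le p$. Under Assumption 2, $S_{gh}$ is log-concave, and $\Delta_{gh}/2$ is the midpoint of $2r+1$ and $\Delta_{gh}-2r-1$. With Assumption 1(c), this gives
$$\tau(r)\le p^2/\underline S(2r+1).\tag{1}$$

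Let $m_{gh}(t)=\int_t^\infty S_{gh}(u)du/S_{gh}(t)$ denote the mean residual life.

**Corollary 1** *Let a sequence of models with misclassification rates $p_n$ satisfy Assumption 1 and one of the following:*

*(a) $p_n=O(n^{-1/2})$ and $m_{gh}(\Delta_{gh}/2)=o(\Delta_{gh})$ for all $g\ne h$;*

*(b) Assumption 2 holds and $p_n=o(n^{-1/4})$;*

*(c) errors are $N(0,\sigma^2\mathrm I_T)$ in each group and $p_n=O(n^{-a})$ for some $a>1/8$.*

*If $r\to\infty$ slowly enough, then $\sqrt n(\hat\beta_r-\hat\beta_{or})\xrightarrow{p}0$, and the usual normal intervals for $\beta$ based on $\hat V$ have asymptotically exact coverage. In case (c) one may take $r=\log\log n$.*

The tail condition in (a) is the groupwise form of the condition that González-Casasús (2026, Assumption 1(d)) uses to show that GFE halves the bias. In the present setting, it allows the bias to be removed entirely, with no second classifier.

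## 3 Minimax Rates

Let $\mathcal P_1(p)$ be the set of models that satisfy Assumption 1 and have misclassification rate at most $p$. Let $\mathcal P_2(p)$ be the subset that also satisfies Assumption 2.

**Theorem 2** *Let $\kappa\in\{1,2\}$ and $0<p_n\to0$.*

*(a) For any $(G,T,K)$, $\hat\beta_{r_0}-\beta=O_p(n^{-1/2}+p_n^\kappa)$ uniformly over $\mathcal P_\kappa(p_n)$.*

*Now let $G=2$, $M\ge M_0$ and $\underline S\le\underline S_0$, where the constant $M_0$ and the positive function $\underline S_0$ depend only on $(T,K)$.*

*(b) There is $c>0$ such that, for all small $p$, $\mathcal P_\kappa(p)$ contains two models with the same law of $(y_i,x_i)$ whose first slope coefficients differ by $cp^\kappa$. Moreover, for some $c'>0$ and all large $n$,*
$$\inf_{\check\beta}\sup_{P\in\mathcal P_\kappa(p_n)}P\big(\|\check\beta-\beta\|\ge c'(n^{-1/2}+p_n^\kappa)\big)\ge\frac14,$$
*where the infimum is over all estimators.*

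*(c) An estimator with $\sqrt n(\check\beta-\hat\beta_{or})\xrightarrow{p}0$ uniformly over $\mathcal P_\kappa(p_n)$ exists if and only if $p_n=o(n^{-1/(2\kappa)})$.*

The term $p^\kappa$ is a failure of identification. At a fixed small $p$, no sample size removes it. The theorem also shows what a bound on misclassification can deliver. Without a shape restriction, a confidence interval must allow for a distortion linear in $p$, as bias-aware intervals do. With log-concave errors, a quadratic allowance is necessary and sufficient.

## 4 Inference Under Light Tails

The least favorable log-concave models in Theorem 2 have exponential tails. This section asks what is possible when the true tails are lighter. Throughout, $G=2$ and $T=K=1$. I describe a model by the law of $(x_i,g_i)$, the slope, and the densities of $y_i-x_i\beta$ in the two groups. I call these the *group densities*. Their means are the fixed effects, and $\epsilon_i\perp x_i\mid g_i$ is maintained.

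### 4.1 The Oracle Threshold

Fix a law of $(x_i,g_i)$ under which $x_i$ is nonconstant, $\mathbb E[x_i^6]<\infty$, and $\mathbb E[\pi_g(x_i)^{-2}]<\infty$ for both groups, where $\pi_g(x)=\mathbb P(g_i=g\mid x_i=x)$. For $a>0$, put $c_1=0$ and $c_2=\sqrt{8a\log n}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

Let $\mathcal N_n(a)$ consist of the models with this law of $(x_i,g_i)$, any slope, and log-concave group densities $h_g$ such that
$$\sup_u\big|h_g(u)/\varphi(u-c_g)-1\big|\le1/\log n.$$
All these models have $p=n^{-a+o(1)}$. Define the odds $\Lambda_i=(1-\pi_{g_i}(x_i))/\pi_{g_i}(x_i)$ and
$$V_{or}^{-1}=\mathbb E[\mathrm{Var}(x_i\mid g_i)],\qquad V_*^{-1}=\min_{b\in\mathbb R^{2\times2}}\mathbb E\big[(x_i-b_{0g_i}-b_{1g_i}\Lambda_i)^2\big].$$

**Theorem 3**

*(a) If $a>1/8$ and $r=\log\log n$, then $\sqrt n(\hat\beta_r-\beta)\xrightarrow{d}N(0,V_{or})$ along every sequence in $\mathcal N_n(a)$.*

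*(b) If $a<1/8$ and an estimator satisfies $\sqrt n(\check\beta-\beta)\xrightarrow{d}N(0,\check V)$ along every sequence in $\mathcal N_n(a)$, then $\check V\ge V_*$. Moreover, $V_*>V_{or}$ whenever $\mathbb E[x_i\mid g_i=1]\ne\mathbb E[x_i\mid g_i=2]$.*

In terms of separation, classifying every unit correctly takes $\Delta^2\approx8\log n$, and the local misclassification regime sits at $\Delta^2\approx4\log n$. The boundary for oracle inference on the slope is $\Delta^2\approx\log n$.

The loss beyond this boundary can be large. In the cross-sectional simulation of González-Casasús (2026), the groups are equally likely and $x_i\mid g_i\sim N(\pm1,4)$. Within a group, $\Lambda_i=\exp(z-1/2)$, where $z$ is the standardized regressor up to sign. The squared correlation of $z$ and $\Lambda_i$ is $1/(e-1)$. For that regressor design, $V_*/V_{or}=(e-1)/(e-2)\approx2.39$.

### 4.2 The Shortest Valid Interval

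For a binary regressor that is correlated with the groups, $V_*=\infty$. I now find the rate that replaces $n^{-1/2}$.

Let $\mathcal L$ be the set of all two-group models with $x_i\in\{0,1\}$ and log-concave group densities. It places no restriction on shares, scales, separation or misclassification. Intervals must be valid over $\mathcal L$, and their length is evaluated at the following sequence.

Fix $\gamma>1$, $a>0$ and an invertible matrix $\Pi$ with positive entries $\pi_{jg}=\mathbb P(x_i=j,g_i=g)$. Let
$$f\propto e^{-\phi},\qquad\phi(u)=\tfrac12(1+u^2)^{\gamma/2},\qquad L=(2\log n)^{1/\gamma},\qquad d=2a^{1/\gamma}.$$
Let $P_n$ have cell probabilities $\Pi$ and group densities $f$ and $f(\cdot-dL)$. Its misclassification rate is $n^{-a+o(1)}$, and $\gamma=2$ gives standard normal errors. Define
$$\lambda=\max_{s\ge0}\ \min\Big\{(d+s)^\gamma-s^\gamma,\ \frac{1-s^\gamma}2\Big\}.\tag{2}$$

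Let $\hat P$ be the empirical law, and let $\mathcal A$ be the class of events $\{x=j,\ y\in I\}$ with $I$ an interval. Define $\mathcal C_n$ as the smallest closed interval containing the slopes of all $Q\in\mathcal L$ with
$$\sup_{A\in\mathcal A}\big|\hat P(A)^{1/2}-Q(A)^{1/2}\big|\le n^{-1/2}\log n.$$
It does not depend on $(a,\gamma,\Pi)$.

**Theorem 4** *Let $\delta>0$.*

*(a) The coverage of $\mathcal C_n$ tends to one uniformly over $\mathcal L$. Under $P_n$, its length is at most $n^{-\lambda+\delta}$ with probability tending to one.*

*(b) Any interval with asymptotic coverage at least $0.95$ uniformly over $\mathcal L$ has, under $P_n$, length at least $n^{-\lambda-\delta}$ with probability at least $0.9-o(1)$. This remains true if coverage is required only at models in $\mathcal L$ whose misclassification rate is within a factor two of that of $P_n$.*

Formula (2) balances contamination against noise. At distance $sL$ beyond the center of a group, on the side away from the other group, the share of foreign units is about $n^{-\{(d+s)^\gamma-s^\gamma\}}$. About $n^{1-s^\gamma}$ observations lie there. Moving outward gives a purer but smaller sample.

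The exponent equals $1/2$ exactly when $a\ge2^{-\gamma-1}$. This threshold tends to $1/4$ as $\gamma\downarrow1$, in line with Theorem 2. For Gaussian errors, equating the two terms in (2) gives
$$\lambda=\begin{cases}4\sqrt{a(1+8a)}-12a,&0<a<1/8,\\ 1/2,&a\ge1/8.\end{cases}$$
Table I compares this with an interval that adds an allowance proportional to $p$ to the usual sampling error.

| Misclassification exponent $a$ | 1/100 | 1/32 | 1/16 | 1/8 | 1/4 | 1/2 |
|---|---|---|---|---|---|---|
| Allowance proportional to $p$ | 0.010 | 0.031 | 0.063 | 0.125 | 0.250 | 0.500 |
| Optimal exponent $\lambda$ | 0.296 | 0.416 | 0.475 | 0.500 | 0.500 | 0.500 |

Table I: Exponent at which the length shrinks under Gaussian errors

## 5 Conclusion

When errors are log-concave and independent of the regressors within groups, a bias linear in the misclassification rate is avoidable. With two groups, the unavoidable error is of order $p^2$. In Gaussian cross-sections with a regressor whose mean differs across two groups, the oracle distribution is lost only at $p=n^{-1/8+o(1)}$.

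These conclusions have limits. The upper bounds use within-group independence, so they do not cover heteroskedasticity in the regressors. The lower bounds use skewed, group-specific error laws. They need not hold under symmetry, under a common error law, or with auxiliary data. The interval $\mathcal C_n$ establishes attainability, but I give no efficient algorithm for it. I also do not show that $V_*$ is attained, and I leave the finite-sample choice of $r$ open.

# Appendix

## A Proofs

The constants $c,C>0$ may change between lines and do not depend on $n$, $r$, $p$ or $\Delta$. Matrix norms are Frobenius norms, and $\mathbb E_n$ denotes a sample average. I use three standard facts.

**(F1)** If $\epsilon$ has a log-concave density, then $u\mapsto\mathbb P(v'\epsilon\in u+I)$ is log-concave for every unit vector $v$ and every interval $I$, bounded or not (Prékopa, 1973).

**(F2)** For a class of sets of finite VC dimension, any law $P$ and $n\ge2$, with probability at least $1-1/n$,
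$$\sup_A|\hat P(A)^{1/2}-P(A)^{1/2}|\le C\sqrt{(\log n)/n}.$$
Here $C$ depends only on the dimension. This follows from Sauer's lemma and the relative deviation inequalities in Boucheron, Bousquet and Lugosi (2005, Theorem 5.1).

**(F3)** If a log likelihood ratio converges to $N(-I/2,I)$ under the null, then tests of limiting size $1/2$ have limiting power at most $\Phi(\sqrt I)$. This is the Neyman–Pearson lemma combined with Le Cam's third lemma (van der Vaart, 1998, Example 6.7).

**Lemma A.1** *There are constants $R\ge1$ and $\Delta_0$ such that, uniformly over models satisfying Assumptions 1(a)-(b) and $\Delta\ge\Delta_0$, with probability tending to one some relabeling of the GFE estimator satisfies $\|\tilde\psi-\psi\|\le R$.*

**Proof of Lemma A.1.** Let $b=\tilde\beta-\beta$. The GFE objective is at most $\sum_i\|\epsilon_i\|^2$. By the triangle inequality, with probability tending to one,
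$$\mathbb E_n\min_k\|\alpha_{g_i}-\tilde\alpha_k-x_i'b\|^2\le4\mathbb E_n\|\epsilon_i\|^2\le C.$$
Fix $t>0$. As $(\tilde\alpha,b)$ varies, the sets $\{(x,g):\min_k\|\alpha_g-\tilde\alpha_k-x'b\|>t\}$ form a class of bounded VC dimension, because for each $g$ they are defined by $G$ quadratic inequalities. By Markov's inequality and (F2), the realized set has population probability at most $C/t^2$, with probability tending to one.

Let $E$ be the set of $x$ such that every $g$ has an index $k(g,x)$ with $\|\alpha_g-\tilde\alpha_{k(g,x)}-x'b\|\le t$. Assumption 1(b) gives $\nu(E^c)\le C/t^2$. If $\Delta>2t$, the map $k(\cdot,x)$ is injective, hence a permutation. Averaging over $g$ shows that, for $x\in E$, the vector $x'b$ lies within $t$ of a point that does not depend on $x$.

Take independent $x,\bar x\sim\nu$. Since $\nu$ has bounded fourth moments,
$$2\|b\|^2/M\le\mathbb E\|(x-\bar x)'b\|^2\le4t^2+C\|b\|^2\nu(E^c)^{1/2}.$$
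For a large enough constant $t$, this gives $\|b\|\le C$ and $\nu(E)\ge1/2$. Then $E$ contains a point with $\|x\|\le C$, and the permutation at that point is the required relabeling. ■

**Proof of Theorem 1.** Relabeling does not affect $\hat\beta_r$. Take $5r_0\ge\Delta_0$, so that $\tilde\psi$ lies in the ball $\mathcal B$ of radius $R$ around $\psi$ with probability tending to one.

*Step 1: Contraction.* Put $u_{ig}=\epsilon_i+\alpha_{g_i}-\alpha_g$ and $\xi_i=\|\epsilon_i\|+R\|Z_i\|$. Note that $\|Z_{ig}\|=\|Z_i\|\ge1$. For $\vartheta\in\mathcal B$:

- (i) if $\xi_i\le r$, then $w_{ig}(\vartheta)=\mathbb 1\{g=g_i\}$, because $\Delta\ge5r$;
- (ii) if $\xi_i>r$ and $w_{ig}(\vartheta)>0$, then $\|u_{ig}\|\le2r+\xi_i\le3\xi_i$;
- (iii) $w_{ig}$ is Lipschitz with constant $\xi_i/r$.

We have $\mathcal T(\vartheta)-\psi=H(\vartheta)^{-1}N(\vartheta)$, where
$$H=\mathbb E_n\sum_gw_{ig}Z_{ig}Z_{ig}',\qquad N=\mathbb E_n\sum_gw_{ig}Z_{ig}u_{ig}.$$
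Let $H_0=\mathbb E_nZ_iZ_i'$ and $N_0=\mathbb E_nZ_i\epsilon_i=O_p(n^{-1/2})$. With probability tending to one, $\mathbb E_n\xi_i^3\le C$ and, by Assumption 1(b), $\|H_0^{-1}\|\le C$. On that event, (i)-(iii) imply
$$\sup_{\mathcal B}\big(\|H-H_0\|+\|N-N_0\|\big)\le C\,\mathbb E_n\xi_i^2\mathbb 1\{\xi_i>r\}\le C/r,\tag{3}$$
and $H$ and $N$ are Lipschitz on $\mathcal B$ with constant $C\mathbb E_n\xi_i^3/r\le C/r$.

For large $r_0$, it follows that with probability tending to one $\mathcal T$ maps $\mathcal B$ into itself with Lipschitz constant $C/r\le1/2$. It then has a unique fixed point $\bar\psi\in\mathcal B$, and $\|\hat\psi_r-\bar\psi\|\le C/(rn)$.

*Step 2: Centering.* On the unit ball of $\mathbb R^T$, consider the continuous map
$$\mu\mapsto\frac{\mathbb E[\chi((\epsilon_i-\mu)/r)\epsilon_i\mid g_i=g]}{\mathbb E[\chi((\epsilon_i-\mu)/r)\mid g_i=g]}.$$
Its norm is at most $C/r$, because the errors have mean zero and the weight is one when $\|\epsilon_i\|\le r-1$. By Brouwer's theorem it has a fixed point $\mu_g$ with $\|\mu_g\|\le C/r$.

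Let $\psi^*\in\mathcal B$ have fixed effects $\alpha_g+\mu_g$ and the true slope $\beta$. Put $\epsilon_i^*=\chi((\epsilon_i-\mu_{g_i})/r)(\epsilon_i-\mu_{g_i})$. Within-group independence gives $\mathbb E[\epsilon_i^*\mid x_i,g_i]=0$. Also $\|\epsilon_i^*-\epsilon_i\|\le C/r+\xi_i\mathbb 1\{\xi_i>r\}$, so that $\mathbb E\|Z_i(\epsilon_i^*-\epsilon_i)\|^2\le C/r^2$. Hence
$$\mathbb E_nZ_i\epsilon_i^*=N_0+O_p\big(1/(r\sqrt n)\big).$$

*Step 3: Contamination.* Write
$$\mathcal T(\psi^*)-\psi^*=H(\psi^*)^{-1}(\mathbb E_nZ_i\epsilon_i^*+U),\qquad U=\mathbb E_n\sum_{h\ne g_i}w_{ih}(\psi^*)Z_{ih}(u_{ih}-\mu_h).$$
Each term of $U$ has norm at most $2r\|Z_i\|$ and vanishes unless $\|u_{ih}\|\le2r+1$. Given $(x_i,g_i)$, that event has probability at most $\tau(r)$. So $\mathbb E\|U\|\le Cr\tau(r)$, and (3) yields
$$\mathcal T(\psi^*)-\psi^*=H_0^{-1}N_0+O_p\big(r\tau(r)+1/(r\sqrt n)\big).$$
By the contraction property,
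$$\|\bar\psi-\mathcal T(\psi^*)\|\le\frac Cr\|\bar\psi-\psi^*\|\le\frac{2C}r\|\mathcal T(\psi^*)-\psi^*\|.$$
The slope block of $H_0^{-1}N_0$ is $\hat\beta_{or}-\beta$, which proves the expansion.

*Step 4: Variance.* If $r\to\infty$, then (3) gives $\hat\psi_r-\psi=o_p(1)$ and $\hat H-H_0=o_p(1)$. By (i) and (ii),
$$\|\hat s_i-Z_i\epsilon_i\|\le C\xi_i^2\big(\|\hat\psi_r-\psi\|+\mathbb 1\{\xi_i>r\}\big).$$
Thus $\mathbb E_n\|\hat s_i-Z_i\epsilon_i\|^2=o_p(1)$. The law of large numbers applies because $\mathbb E\xi_i^6\le C$, and gives $\hat V-V=o_p(1)$. ■

**Proof of Corollary 1.** In each case $\Delta\to\infty$. I first show that $\sqrt n\,\tau(r)\to0$ for fixed $r$. In case (a), Markov's inequality for the overshoot gives
$$S_{gh}(\Delta_{gh}-2r-1)\le\frac{p_n\,m_{gh}(\Delta_{gh}/2)}{\Delta_{gh}/2-2r-1}=o(p_n).$$
In case (b), use (1), which follows from (F1). In case (c), $p_n=\Phi(-\Delta/2\sigma)$ and
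$$\tau(r)=\Phi(-(\Delta-2r-1)/\sigma)=p_n^{4+o(1)}$$
whenever $r=o(\Delta)$. This includes $r=\log\log n$, since $\Delta\ge c\sqrt{\log n}$.

As $r\tau(r)$ increases in $r$, a diagonal argument gives $\sqrt n\,r\tau(r)\to0$ for all $r$ that diverge slowly enough. Theorem 1 now applies. Assumption 1(c) bounds the error covariances, and hence $V$, away from singularity. Lyapunov's central limit theorem gives the coverage claim. ■

**Lemma A.2** *Let $G=2$, $T=K=1$ and $x_i\in\{0,1\}$, with an invertible matrix $\Pi=(\pi_{jg})$ of cell probabilities. Let $P$ have slope zero and group densities $f_1,f_2$. Put $\Gamma=\Pi^{-1}\mathrm{diag}(0,1)\Pi$. Suppose that $D_1,D_2$ integrate to zero and that*
$$h_g=f_g+\sum_k\Gamma_{gk}D_k\ge0,\qquad g=1,2.$$
*Let $Q$ have cell probabilities $\Pi$, slope $\eta$ and group densities $h_1,h_2$. Then the observable densities of $P$ and $Q$ agree on $\{x=0\}$. On $\{x=1\}$, the density of $Q$ is $\sum_g\pi_{1g}(f_g+D_g)(y-\eta)$. In particular, if $D_g=f_g(\cdot+\eta)-f_g$, the two models have the same observable law.*

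**Proof of Lemma A.2.** In vector notation, $\Pi h=\Pi f+\mathrm{diag}(0,1)\Pi D$. The two rows of this identity give the two claims. ■

**Proof of Theorem 2.** *Part (a).* Since $p_n\ge\underline S(\Delta/2)$, eventually $\Delta\ge5r_0$ throughout the class. Apply Theorem 1 along an arbitrary sequence, using $\tau(r_0)\le p_n$ or (1).

*Part (b).* First let $T=K=1$. Take $\pi_{01}=\pi_{12}=1/3$ and $\pi_{02}=\pi_{11}=1/6$, and apply Lemma A.2 with $D_g=f_g(\cdot+\eta)-f_g$. It remains to choose $f_1,f_2$ and $\eta$ so that both models belong to the class.

*The case $\kappa=2$.* For a large $\ell$, let
$$f_1(u)\propto\operatorname{sech}^2(u)\operatorname{sech}(u-\ell),\qquad f_2(u)=f_1(\ell-u).$$
Since $e^{-|u|}\le\operatorname{sech}u\le2e^{-|u|}$, the normalizing factor is of order $e^\ell$, and
$$ce^{-3|u|}\le f_1(u)\le Ce^{-|u|}.\tag{4}$$
Put $t_1=\tanh u$, $t_2=\tanh(u-\ell)$ and $\varkappa=(1-t_1^2)+(1-t_2^2)$. Then $-(\log f_g)''\ge\varkappa$ for both groups. The addition formula for $\cosh$ gives
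$$\frac{f_2}{f_1}=\cosh\ell+t_2\sinh\ell,\qquad\frac{f_1}{f_2}=\cosh\ell-t_1\sinh\ell,$$
$$\frac{f_1(u+\eta)}{f_1(u)}=(\cosh\eta+t_1\sinh\eta)^{-2}(\cosh\eta+t_2\sinh\eta)^{-1}.$$
The last formula holds for $f_2$ with the two exponents exchanged.

Regard these ratios as functions of $t\in[-1,1]^2$. For $0\le\eta\le1$, the function $D_k/f_k$ has $C^2$ norm at most $C\eta$, and $f_k/f_g$ has $C^2$ norm at most $Ce^\ell$. Set $\eta=\varepsilon e^{-\ell}$ for a small constant $\varepsilon$. Then $1/2\le h_g/f_g\le2$, and
$$\log(h_g/f_g)=\Psi_g(t),\qquad\|\Psi_g\|_{C^2}\le C\varepsilon.$$
As functions of $u$, $|t_k'|\le\min\{1,\varkappa\}$ and $|t_k''|\le2\varkappa$. By the chain rule, for small $\varepsilon$,
$$|(\log(h_g/f_g))''|\le C\varepsilon\varkappa\le\varkappa.$$
Therefore $h_1$ and $h_2$ are log-concave.

By (4), in both models the group means lie within $C$ of $0$ and $\ell$. The centered errors have bounded sixth moments and both tails at least $ce^{-3t}$. The misclassification rate is at most $Ce^{-\ell/2}$. Choose $\ell$ to make this last bound equal to $p$. Then $\eta$ is a constant multiple of $p^2$.

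*The case $\kappa=1$.* Let $f_0$ be the logistic density, $\ell=4\log(1/p)$, and
$$f_1=(1-p/4)f_0+(p/4)f_0(\cdot-\ell),\qquad f_2(u)=f_1(\ell-u).$$
Here $|(\log f_k)'|\le1$ and $f_k/f_g\le4/p$, so $|D_k|\le8\eta f_g/p$ for $\eta\le1$. Taking $\eta=\varepsilon p$ gives $1/2\le h_g/f_g\le2$. As $p\ell^6$ is bounded, the statements above about means, moments and tails continue to hold. The misclassification rate is at most $p/2+Ce^{-\ell/2}\le p$ for small $p$.

*General $(T,K)$.* Use the construction for the first regressor and first period. In the other periods, set that regressor and the fixed effects to zero, and use independent standard normal errors. Add $K-1$ independent standard normal regressors with coefficient zero. The observable laws still agree, and the misclassification rate and log-concavity are unaffected.

Assumptions 1(a)-(b) hold for a large $M_0$. For Assumption 1(c), note that $v'\epsilon_i\ge t$ whenever every coordinate of $\epsilon_i$ exceeds $t$ in absolute value and has the sign of the corresponding nonzero coordinate of $v$. The probability of this event has a positive lower bound $\underline S_0(t)$ that does not depend on $p$.

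*The minimax bound.* Under one of the two equivalent models, any estimator errs by at least $cp_n^\kappa/2$ with probability at least $1/2$. Next, keep the same regressors, use standard normal errors and widely separated groups, and compare first slopes $0$ and $1/(2\sqrt n)$. The Kullback–Leibler divergence between the samples is at most $1/16$, so their total variation distance is below $1/2$. Under one of these models, any estimator errs by at least $1/(4\sqrt n)$ with probability at least $1/4$. Taking the larger of the two errors proves (b).

*Part (c).* If $\sqrt n\,p_n^\kappa\to0$, let $r\to\infty$ so slowly that $\underline S(5r/2)>p_n$ and $\sqrt n\,rp_n^\kappa/\underline S(2r+1)\to0$. The first condition forces $\Delta>5r$, and Theorem 1 gives oracle equivalence.

Otherwise $p_n^\kappa\ge c_0n^{-1/2}$ along a subsequence, for some $c_0>0$. Apply (b) with $p^\kappa=c_0n^{-1/2}$. Along a further subsequence, the oracle variances of both models converge. Oracle equivalence would give the first coordinate of $\sqrt n\check\beta$ normal limits with means $0$ and $cc_0$ under the two models. This is impossible, because it has the same law under both. ■

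**Proof of Theorem 3.** *Part (a).* Assumptions 1(a)-(b) hold uniformly, with $\nu(dx)\propto\min_g\pi_g(x)\,\mathbb P(x_i\in dx)$. The group means are $c_g+o(1)$ and the error variances tend to one. For large $n$,
$$\tau(r)\le2\Phi(-c_2+2r+2)=n^{-4a+o(1)}.$$
Theorem 1 and Lyapunov's theorem give the result.

*Part (b).* Let $b$ attain the minimum that defines $V_*$. Fix a smooth, compactly supported function $\omega$, and put $\zeta=(\omega\varphi)'/\varphi$ and $\eta=n^{-1/2}$. The null model has slope zero and group densities $\varphi(\cdot-c_g)$. The alternative has slope $\eta$ and group densities
$$h_g=\varphi(\cdot-c_g)+\eta b_{0g}(\zeta\varphi)(\cdot-c_g)+\eta b_{1k}(\zeta\varphi)(\cdot-c_k),\qquad k=3-g.$$
These integrate to one. The function $h_g/\varphi(\cdot-c_g)-1$ and its first two derivatives are bounded by
$$C\eta\exp(c_2^2/2+Cc_2)=n^{4a-1/2+o(1)}.$$
Since $a<1/8$ and $(\log\varphi)''=-1$, the alternative lies in $\mathcal N_n(a)$ for large $n$.

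Let $m_k(x)=b_{0k}+b_{1k}(1-\pi_k(x))/\pi_k(x)$. Collecting the terms centered at each $c_k$, the density of $y$ given $x$ under the alternative is
$$\sum_k\pi_k(x)\,\big[\varphi\cdot(1+\eta m_k(x)\zeta)\big](y-c_k-\eta x).\tag{5}$$
Replace $m_k(x)$ by zero wherever $\eta|m_k(x)|\sup|\zeta|>1/2$. Because $\mathbb E[m_k(x_i)^2]<\infty$, the probability that any sampled $x_i$ is affected tends to zero. The law of the sample thus changes by $o(1)$ in total variation.

Each bracket in (5) is now a density. Consider the more informative experiment that also reveals the mixture index $k_i$. Under both hypotheses, $(x_i,k_i)$ has the law of $(x_i,g_i)$. Under the null, $z_i=y_i-c_{k_i}$ is standard normal and independent of $(x_i,k_i)$. Write $m_i=m_{k_i}(x_i)$. With probability tending to one, the log likelihood ratio is
$$\sum_i\Big\{\eta x_iz_i-\tfrac12\eta^2x_i^2+\log\big(1+\eta m_i\zeta(z_i-\eta x_i)\big)\Big\}.$$
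Finite second moments give $\eta\max_i(|x_i|+|m_i|)=o_p(1)$. Hence the cubic remainder in a Taylor expansion is $o_p(1)$, and the sum equals
$$\eta\sum_i\big(x_iz_i+m_i\zeta(z_i)\big)-\tfrac12\mathbb E\big[x_i^2+2x_im_i\zeta'(z_i)+m_i^2\zeta(z_i)^2\big]+o_p(1).$$
We have $\mathbb E[\zeta(z_i)]=0$ and $\mathbb E[\zeta'(z_i)]=\mathbb E[z_i\zeta(z_i)]$. So the limit is $N(-I/2,I)$ with $I=\mathbb E[(x_iz_i+m_i\zeta(z_i))^2]$.

The test that rejects when $\check\beta>0$ has limiting size $1/2$ and power $\Phi(\check V^{-1/2})$. By (F3), $\check V^{-1}\le I$. Contiguity rules out $\check V=0$. Now take $\omega=\omega_0(\cdot/t)$, where $\omega_0=1$ near zero, and let $t\to\infty$. Then $\zeta(z)\to-z$ in $L^2(\varphi)$, so $I\to\mathbb E[(x_i-m_i)^2]=V_*^{-1}$.

Finally,
$$\mathrm{Cov}(x_i,\Lambda_i\mid g_i=1)=\frac{\mathbb P(g_i=2)}{\mathbb P(g_i=1)}\big(\mathbb E[x_i\mid g_i=2]-\mathbb E[x_i\mid g_i=1]\big).$$
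When this is nonzero, projecting on $\Lambda_i$ strictly lowers the within-group variance, so $V_*>V_{or}$. ■

**Proof of Theorem 4.** Subtracting $x_i\beta$ from $y_i$, we may assume that $P_n$ has slope zero. Put $c_1=0$, $c_2=dL$ and $f_g=f(\cdot-c_g)$. For fixed $z$,
$$f(zL+O(1))=n^{-|z|^\gamma+o(1)}.$$
On any range $|u|\le CL$, we have $|\phi'|=o(\log n)$, $\phi''\ge n^{-o(1)}$ and $|\phi''|+|\phi'''|\le n^{o(1)}$.

*Part (a).* Coverage follows from (F2). By (F2) again, it suffices to show the following. If $Q_n\in\mathcal L$ has slope $b=b_n$ and
$$\sup_{A\in\mathcal A}|Q_n(A)^{1/2}-P_n(A)^{1/2}|\le2n^{-1/2}\log n,\tag{6}$$
then $|b|\le n^{-\lambda+\delta/2}$ eventually. Suppose that this fails along a subsequence. I pass to further subsequences without comment. Let $v_{jg}$ and $h_g$ be the cell probabilities and group densities of $Q_n$.

*Step 1: After relabeling, $v_{jg}\to\pi_{jg}$, $h_1\to f$ weakly, and $b\to0$.* Fix $j$, and let $\mu_g$ be the sub-probability law of $y$ on $\{x=j,g_i=g\}$ under $Q_n$. By Helly's theorem, $\mu_g$ and its translate $\mu_g(\cdot+c_2)$ have vague limits.

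For each $g$, one of these two limits is zero. Otherwise, intervals of fixed length around $0$ and $c_2$ would both keep positive mass. By (F1), so would the interval around $c_2/2$, contrary to (6).

Summed over $g$, the limits have densities $\pi_{j1}f$ and $\pi_{j2}f$, again by (6). Hence one group supplies the first limit and the other supplies the second. The total mass tends to $\pi_{j1}+\pi_{j2}$, so no mass escapes and the convergence is weak.

Label the groups using $j=0$. For $j=1$, their medians are $b+o(1)$ and $c_2+b+o(1)$. These must equal $o(1)$ and $c_2+o(1)$ in some order. Since $c_2\to\infty$, the order is the same and $b\to0$.

*Step 2: A representation of $h_1$.* Let $q_j$ be the observable density of $Q_n$ on $\{x=j\}$. Inverting the matrix $v$ gives
$$h_1(u)=B_0q_0(u)-B_1q_1(u+b),\qquad B_0=v_{12}/\det v,\quad B_1=v_{02}/\det v.$$
Both coefficients have finite nonzero limits. Put $\bar h(u)=\int_u^{u+1}h_1$ and $\bar f(u)=\int_u^{u+1}f$. Then
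$$\bar h(u)=J_1(u)+J_2(u-c_2)+E(u),\qquad J_g(u)=B_0\pi_{0g}\bar f(u)-B_1\pi_{1g}\bar f(u+b),$$
where $E$ collects the differences between $Q_n$ and $P_n$. By (6), for fixed $z\ge d/2$ with $|z-d|<1$,
$$|E(zL+O(1))|\le n^{-(1+|z-d|^\gamma)/2+o(1)}.\tag{7}$$

Let $\theta_g=|B_0\pi_{0g}-B_1\pi_{1g}|+|b|$. I claim that, for fixed $z$ and $u=zL+O(1)$,
$$\max\{|J_g(u)|,|J_g(u+2)|\}=\theta_g\,n^{-|z|^\gamma+o(1)}.\tag{8}$$
The derivative $-(\log\bar f)'(u)$ is an average of $\phi'$ over $[u,u+1]$. The bounds on $\phi'$ and $\phi''$ therefore show that $\varrho(u)=\bar f(u+b)/\bar f(u)$ satisfies
$$|\varrho(u)-1|\le|b|n^{o(1)},\qquad|\varrho(u+2)-\varrho(u)|\ge|b|n^{-o(1)}.$$
Now
$$J_g/\bar f=(B_0\pi_{0g}-B_1\pi_{1g})-B_1\pi_{1g}(\varrho-1),$$
which gives the upper bound in (8). For the lower bound, let $m$ be the larger value of $|J_g/\bar f|$ at $u$ and $u+2$. Taking the difference of the two values gives $|b|\le mn^{o(1)}$. The last display then gives $|B_0\pi_{0g}-B_1\pi_{1g}|\le mn^{o(1)}$. This proves (8).

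*Step 3: A contradiction with log-concavity.* We have $\theta_1\to1$, while $\theta_2$ is bounded and at least $|b|$. Along a subsequence, $\theta_2=n^{-k+o(1)}$ with $0\le k<\lambda$. At $u=zL+O(1)$, the terms $E$, $J_1$ and $J_2$ of $\bar h$ have the respective exponents
$$\ell_0(z)=\frac{1+|z-d|^\gamma}2,\qquad\ell_1(z)=z^\gamma,\qquad\ell_2(z)=k+|z-d|^\gamma.$$
For $z$ as in (7), the bounds (7) and (8) give $\bar h(zL+O(1))\le n^{-\min_j\ell_j(z)+o(1)}$. If $\ell_1(z)$ or $\ell_2(z)$ is strictly the smallest of the three, this order is attained at $zL$ or $zL+2$.

On $[d/2,\infty)$, the difference $\ell_1-\ell_2$ increases strictly from $-k$ to infinity. Let $z_0$ be its root.

Suppose first that $z_0<d$. Since $k<1/2$, $\ell_2$ is strictly the smallest on $[d-t,d]$ for small $t>0$. Thus $\bar h((d-t)L)\le n^{-k-t^\gamma+o(1)}$, whereas $\bar h\ge n^{-k+o(1)}$ at $dL$ or $dL+2$. Also $\bar h(0)\to\bar f(0)>0$. So $\bar h$ is lower at an interior point than at points on both sides. This contradicts its log-concavity, which holds by (F1).

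Suppose next that $z_0\ge d$, and let $s_0$ attain (2). Both terms in (2) exceed $k$ at $s_0$. The first gives $z_0<d+s_0$. The second gives $s_0<1$ and $\ell_2<\ell_0$ on $|z-d|\le s_0$. For small $t$ there are therefore points $u_\pm=(z_0\pm t)L+O(1)$ with
$$\bar h(u_-)=n^{-\ell_1(z_0-t)+o(1)},\qquad\bar h(u_+)=n^{-\ell_2(z_0+t)+o(1)}.$$
At their midpoint, $\bar h\le n^{-\ell_1(z_0)+o(1)}$. Log-concavity then requires
$$2\ell_1(z_0)\le\ell_1(z_0-t)+\ell_2(z_0+t)=2\ell_1(z_0)-\gamma t\{z_0^{\gamma-1}-(z_0-d)^{\gamma-1}\}+o(t).$$
This is false for small $t$, which proves (a).

*Part (b).* Let $\eta=n^{-\lambda-\delta}$. I construct $Q_n\in\mathcal L$ with slope $\eta$ such that its misclassification rate is $1+o(1)$ times that of $P_n$, and the total variation distance between the samples tends to zero. A valid interval then contains both $0$ and $\eta$ with $P_n$-probability at least $0.9-o(1)$.

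If $\lambda=1/2$, change only the slope. Since $f$ has finite Fisher information, the squared Hellinger distance per observation is $O(\eta^2)=o(1/n)$.

If $\lambda<1/2$, both terms in (2) equal $\lambda$ at some $s_0\in(0,1)$. Let $\omega$ take values in $[0,1]$, equal one on $|u|\le s_0L$, vanish on $|u|\ge s_0L+1$, and have three uniformly bounded derivatives. Apply Lemma A.2 with
$$D_g(u)=(\omega f)(u-c_g+\eta)-(\omega f)(u-c_g).$$
The ratio $f_2/f_1$ is increasing. So on the support of $D_k$,
$$f_k/f_g\le n^{(d+s_0)^\gamma-s_0^\gamma+o(1)}=n^{\lambda+o(1)}.$$
It follows that $h_g/f_g-1$ and its first two derivatives are at most $n^{-\delta+o(1)}$ in absolute value. They vanish outside $|u|\le CL$, and on that range $-(\log f_g)''\ge n^{-o(1)}$. Thus $h_g$ is positive and log-concave for large $n$. The means move by $O(\eta)$, and the hazard rate of $f$ near $c_2/2$ is $n^{o(1)}$. The misclassification rate therefore changes by a factor $1+o(1)$.

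Let $f^\circ=(1-\omega)f$. By Lemma A.2, the observable densities differ only on $\{x=1\}$, and there by
$$\sum_g\pi_{1g}\{f^\circ(y-c_g-\eta)-f^\circ(y-c_g)\}.$$
By the mean value theorem, the chi-squared divergence per observation is at most
$$C\int\frac{\{f^\circ(u-\eta)-f^\circ(u)\}^2}{f(u)}du\le C\eta^2\int_{|u|\ge s_0L-1}e^{C(1+|u|^{\gamma-1})}f(u)\,du=\eta^2n^{-s_0^\gamma+o(1)}.$$
Since $2\lambda+s_0^\gamma=1$, this is $n^{-1-2\delta+o(1)}=o(1/n)$. The total variation distance between the samples tends to zero, as required. ■
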